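# On the Price of Sparsity in Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Canonical Correlation Analysis (SCCA) loses nothing against ordinary CCA once the sparsity levels reach the ranks of the two covariance matrices. We ask how much it can lose below the ranks. Our main contributions are (i) a formula, sharp up to absolute constants, for the smallest SCCA value compatible with given lower bounds on the canonical correlations, condition numbers, and sparsity-to-rank ratios; (ii) a deterministic polynomial-time algorithm that attains it; and (iii) a proof that a better guarantee is NP-hard when singular covariance matrices are allowed. Near the ranks, only three canonical correlations matter. With condition number $\kappa$, the first and the second survive the deletion of a $\Theta(\kappa^{-1})$ fraction of the variables, whereas the third and every later one survive a $\Theta(\kappa^{-1/3})$ fraction. Far below the ranks, logarithmically many canonical correlations matter.

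## 1 Introduction

Canonical Correlation Analysis (CCA) [12] finds the most correlated pair of linear combinations of two groups of variables. Its sparse version limits the number of variables in each combination:

$$
v^*:=\max_{x\in\mathbb R^n,\,y\in\mathbb R^m}\left\{x^\top Ay:\ x^\top Bx\le1,\ y^\top Cy\le 1,\ \|x\|_0\le s_1,\ \|y\|_0\le s_2\right\}.\tag{SCCA}
$$

Here $\begin{pmatrix}B&A\\A^\top&C\end{pmatrix}$ is a possibly singular covariance matrix. The *canonical correlations* $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $\sqrt{B^\dagger}A\sqrt{C^\dagger}$, padded with zeros.

Let $r_1$ and $r_2$ be the ranks of $B$ and $C$. Li, Dey, and Xie [13, Theorem 3] proved that $v^*=\sigma_1$ whenever $s_1\ge r_1$ and $s_2\ge r_2$. Sparsity is thus free at the ranks, which suggests measuring it relative to them. This paper answers the resulting question: *below the ranks, how much sparse correlation is guaranteed by the outcome of ordinary CCA?*

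### 1.1 Main contributions

Our results and their locations are as follows.

(i) Section 2 gives the worst-case value of SCCA up to absolute constants, for all sparsity levels. It also determines how many variables can be deleted before the $j$-th canonical correlation is lost.

(ii) Section 3 develops a polynomial-time algorithm that attains these bounds.

(iii) Section 4 constructs matching instances.

(iv) Section 5 turns instances with a gap between CCA and SCCA into NP-hard instances with the same gap. This shows that our guarantee is optimal up to a constant. Without a bound on the condition numbers, it gives the exact approximation threshold.

### 1.2 Relevant literature

*SCCA.* Wiesel, Kliger, and Hero [22] examined the trade-off between correlation and sparsity numerically. The closest work is [13], which gives exact formulations, the rank condition above, and NP-hardness for rank-one $A$. To our knowledge, the worst case below the ranks has not been determined before.

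*Spectral guarantees for related problems.* Interlacing gives $v^*\ge\sigma_{d+1}$, where $d=(r_1-s_1)+(r_2-s_2)$; see [17] for sparse PCA. This bound is zero once $d\ge\operatorname{rank}A$. Shu [20] improved on interlacing, for a single cardinality constraint, through roots of sums of principal minors. For sparse SVD, where $B$ and $C$ are identities, one algorithm of Li and Xie [14] has ratio $\sqrt{s_1s_2/(nm)}$. Equation (3) below gains a spectrum-dependent factor over this ratio and covers general $B$ and $C$. Sparse regression has guarantees in terms of eigenvalues [6] and of rank [23], and a condition-number barrier [15]. The effects we find require at least two canonical correlations, so they do not occur in regression.

*Borrowed techniques.* Enumerating the thresholded supports of a low-dimensional subspace comes from [2]; see [1] for diagonal CCA. Lemma 1 is in the spirit of Maurey's empirical method [19]. Trimmed Gaussian second moments, which have cubic order, are familiar from the study of row erasures [5, Section 7]; see also [7]. Section 4 uses classical Riesz products with imaginary coefficients, Beckner's inequality [3], and the head–tail splitting of Rademacher sums [11]. Section 5 starts from Natarajan's reduction [18] and adapts deterministic truncation of linear matroids [8, 16].

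**Notations:** We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the spectral norm, $\Pi_F$ for the orthogonal projection onto $F$, and $[n]=\{1,\dots,n\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, which we have not optimized. We assume $\sigma_1>0$, $r_i\ge3$, and $1\le s_i<r_i$. Our algorithms treat the SVD as a polynomial-time primitive, and our hardness results are in the bit model.

## 2 A formula for the worst-case value of SCCA

This section states the two main theorems, which are proved in Sections 3 and 4.

### 2.1 The worst-case value

Let $\rho_i:=s_i/r_i$ and $\mu_i:=1-\rho_i$ be the retained and deleted fractions. A *basis* of side $i$ is a set of $r_i$ linearly independent variables on that side. We take one basis per side as given, and let $\kappa_i$ bound the condition number of its covariance matrix. If $B$ and $C$ are positive definite, then $\kappa_1$ and $\kappa_2$ simply bound their condition numbers.

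For $\ell\in[1,1/\mu_i]$, define

$$
a_i(\ell):=\left(1+\kappa_i\mu_i^3\ell^2/\rho_i\right)^{-1/2},\qquad b_i(\ell):=\min\{1,\,e^{\ell}a_i(\ell)\}.
$$

Since $\mu_i^3\ell^2\le\mu_i$ and $\rho_i+\kappa_i\mu_i\le\kappa_i$, we have

$$
\sqrt{\rho_i/\kappa_i}\le a_i(\ell)\le b_i(\ell).\tag{1}
$$

Let $L:=\lceil\log_3(1/\min\{\rho_1,\rho_2\})\rceil$ and $\bar\sigma:=(\sigma_3^2+\dots+\sigma_{L+2}^2)^{1/2}$. Writing $a_i=a_i(\ell_i)$ and $b_i=b_i(\ell_i)$, set

$$
G:=\min_{\ell_i\in[1,1/\mu_i]}\ \max\left\{a_1a_2\sigma_1,\ a_1b_2\sigma_2,\ b_1a_2\sigma_2,\ \sqrt{a_1a_2b_1b_2\sigma_1\sigma_2},\ b_1b_2\bar\sigma\right\}.\tag{2}
$$

**Theorem 1.** *The following results hold.*

*(i) A deterministic polynomial-time algorithm finds a feasible solution of SCCA with value $\gtrsim G$.*

*(ii) Let $1\ge\sigma_1\ge\dots\ge\sigma_k\ge0$, $\kappa_i\ge1$, and rational $\rho_i\in(0,1)$ be given, and define $G$ from these numbers. There is an instance with positive definite $B,C$ and parameters $\kappa_i,\rho_i$ such that $v^*\lesssim G$. Its $j$-th canonical correlation is at least $\sigma_j$, with equality for $j\le3$. If $\max\{\rho_1,\rho_2\}>1/12$, equality holds for all $j$.*

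The quantity $G$ is nondecreasing in each $\sigma_j$. Hence the infimum of $v^*$, over instances of all sizes with parameters $\kappa_i,\rho_i$ and canonical correlations at least $(\sigma_j)$, is $\asymp G$.

Far below the ranks, when $\rho_1,\rho_2\le1/2$, we have $a_i\asymp b_i\asymp\sqrt{\rho_i/\kappa_i}$. Therefore

$$
G\asymp\sqrt{\frac{\rho_1\rho_2}{\kappa_1\kappa_2}\left(\sigma_1^2+\dots+\sigma_L^2\right)}.\tag{3}
$$

Near the ranks, when $\rho_1,\rho_2\ge1/2$, we have $L=1$, so only $\sigma_1,\sigma_2,\sigma_3$ enter. For example, suppose that both sides have the same $\kappa$ and the same $\mu\le1/2$.

| Nonzero canonical correlations | Order of $G$ |
|---|---|
| $1$ | $(1+\kappa\mu)^{-1}$ |
| $1,1$ | $\min\{(1+\kappa\mu)^{-1/2},\ (1+\kappa\mu^3)^{-1}\}$ |
| $1,1,1$, followed by anything | $(1+\kappa\mu^3)^{-1}$ |

Theorem 1 also describes the worst case of the continuous relaxation in [13, (5)].

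**Observation 1.** *That relaxation always has value $\sigma_1$, so its worst-case gap is $\asymp\sigma_1/G$.*

*Proof.* The relaxation restricts the exact semidefinite form of CCA, so its value is at most $\sigma_1$. On side 1 it adds $X_{jj}\le M_1z_j$, $z\in[0,1]^n$, and $\sum_jz_j\le s_1$, where $M_1\ge\|B^\dagger\|$. An optimal CCA loading in the range of $B$ has $|x|^2\le M_1$, so $z_j=x_j^2/M_1$ is feasible. The same applies to side 2. ∎

### 2.2 Deleting variables at a small loss

The next theorem estimates the loss, rather than the value, up to constants.

**Theorem 2.** *Suppose that $\mu_1,\mu_2\le1/2$.*

*(i) A polynomial-time algorithm finds a feasible solution with value at least*

$$
\max\left\{\frac{\sigma_1}{\prod_{i=1}^2\sqrt{1+2\kappa_i\mu_i}},\ \frac{\sigma_3}{\prod_{i=1}^2\sqrt{1+128\pi^2\kappa_i\mu_i^3}}\right\}.
$$

*(ii) Let $\kappa_i=\kappa$, and let $\mu_i=\mu$ be rational. Some instance has $\sigma_1=\sigma_2=1$ and $v^*\le\max\{0.97,(1+\kappa\mu/8)^{-1/2}\}$. For every $k\ge3$, some instance has $\sigma_1=\dots=\sigma_k=1$ and $v^*\le(1+\kappa\mu^3/900)^{-1}$.*

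For $0<\epsilon\le0.02$, let $\mu^{(j)}$ be the supremum of all $\mu\le1/2$ such that $\kappa_i\le\kappa$ and $\mu_i\le\mu$ force $v^*\ge(1-\epsilon)\sigma_j$. Theorem 2 gives

$$
\mu^{(1)}\asymp\mu^{(2)}\asymp\epsilon/\kappa,\qquad \mu^{(j)}\asymp(\epsilon/\kappa)^{1/3}\quad\text{uniformly in } j\ge3.
$$

## 3 An approximation algorithm attaining the worst-case value

This section proves Part (i) of both theorems. Because the objective is bilinear, it suffices to express good dense solutions as short sums of sparse ones.

We discard the variables outside the bases, which preserves the canonical correlations. We then scale so that $I\preceq B\preceq\kappa_1I$ and $I\preceq C\preceq\kappa_2I$. We regard the variables as vectors whose Gram matrix is the covariance matrix, and let $H_1,H_2$ be the spans of the two sides.

### 3.1 Candidate supports and their norm

Consider one side and omit its subscript. Let $\xi_1,\dots,\xi_r$ be its variables and let $d:=\mu r$. Every $f\in H$ has an expansion $f=\sum_ic_i(f)\xi_i$ with

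$$
|c(f)|\le|f|\le\sqrt\kappa\,|c(f)|.
$$

For a subspace $E\subseteq H$ of dimension two or three, we define a family $\mathcal F(E)$ of supports of size at most $s$.

- If $\mu>1/2$, then $\mathcal F(E)$ is a fixed partition of $[r]$ into $\lceil r/s\rceil$ blocks of size at most $s$.
- If $\mu\le1/2$, then for $f\in E$ let $J(f)$ index the $2d$ smallest values of $|c_i(f)|$, with ties broken by index. Split $J(f)$ into its first and last $d$ indices, $J'$ and $J''$. The family consists of all resulting sets $[r]\setminus J'$ and $[r]\setminus J''$. We write $\tau(f):=\sum_{i\in J(f)}c_i(f)^2$.

The set $J(f)$ is constant on each face of the central arrangement $\{c_i=\pm c_j\}$ in $E$. Hence $\mathcal F(E)$ has $O(r^4)$ members and can be listed in polynomial time. For $f\in E$, define

$$
\gamma(f):=\inf\Big\{\sum_t|f_t|:\ f=\sum_tf_t,\ \text{each } f_t\in H\text{ is supported on a member of }\mathcal F(E)\Big\}.
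$$

The following lemma shows that $\gamma$ is finite, so it is a norm on $E$.

**Lemma 1.** *If $\mu\le1/2$, then $\gamma(f)^2\le|f|^2+\kappa\tau(f)\le(1+2\kappa\mu)|f|^2$. If $\mu>1/2$, then $\gamma(f)\le4|f|/a(1)$.*

*Proof.* In the first case, let $h:=\sum_{i\in J'}c_i(f)\xi_i-\sum_{i\in J''}c_i(f)\xi_i$. The coefficients of $f-h$ vanish on $J'$, and those of $f+h$ vanish on $J''$. Thus

$$
\gamma(f)\le\tfrac12\left(|f-h|+|f+h|\right)\le\sqrt{|f|^2+|h|^2}.
$$

Moreover, $|h|^2\le\kappa\tau(f)\le2\kappa\mu|f|^2$. In the second case, we split $f$ along the at most $2/\rho$ blocks. Cauchy–Schwarz gives $\gamma(f)\le\sqrt{2\kappa/\rho}\,|f|$, and $a(1)^{-2}\ge\kappa/(8\rho)$. ∎

For a fixed unit vector, $\tau$ can be of order $\mu$. Rotating the vector within a plane reduces this to order $\mu^3$.

**Lemma 2.** *Let $\mu\le1/2$, and let $F\subseteq E$ be a plane.*

*(i) If $f_1,\dots,f_r\in F$ are unit vectors with $c_i(f_i)=0$, then $\frac1r\sum_i\tau(f_i)^{1/3}\le(16\pi^2)^{1/3}\mu$.*

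*(ii) For every unit $u\in F$ and every $\ell\ge1$, some unit $f\in F$ satisfies $\sqrt{\tau(f)}\le17\mu^{3/2}\ell\left(|\langle f,u\rangle|+e^{-\ell}\right)$.*

*Proof.* See Appendix A.1. ∎

### 3.2 An inscribed ellipsoid with one short axis

For a unit vector $u$, let

$$
D(\ell,u):=a(\ell)\,uu^\top+b(\ell)\,(I-uu^\top).
$$

The key fact is a trade-off: the more sparsity damages one direction, the less it can damage the others.

**Proposition 1.** *There are $\ell\in[1,1/\mu]$ and a unit $u\in E$ such that $\gamma(f)\le93\,|D(\ell,u)^{-1}f|$ for all $f\in E$.*

*Proof.* Let $u$ maximize $\gamma$ on the unit sphere of $E$, and let $\Gamma:=\gamma(u)$. If $\Gamma\le34/a(1)$, then $\Gamma\le93/b(1)$, and $\ell=1$ works.

Otherwise, Lemma 1 gives $\mu\le1/2$ and $\Gamma\le2/a(1/\mu)$. By continuity, some $\ell\in[1,1/\mu]$ satisfies $\Gamma=34/a(\ell)$. A subgradient of $\gamma$ at $u$ has length at most $\Gamma$ and inner product $\Gamma$ with $u$, so it equals $\Gamma u$. Hence $\gamma(f)\ge\Gamma|\langle f,u\rangle|$ on $E$.

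Fix a unit $w\in E$ orthogonal to $u$. Lemmas 1 and 2(ii) give a unit vector $f=p_1u+p_2w$ with

$$
\Gamma|p_1|\le\gamma(f)\le1+\frac\Gamma2\left(|p_1|+e^{-\ell}\right).
$$

Set $R:=2+\Gamma e^{-\ell}\le36/b(\ell)$. The display yields first $\Gamma|p_1|\le R$, and then $\gamma(f)\le R$. Consequently,

$$
|p_1|\gamma(w)\le R,\qquad|p_2|\gamma(w)\le\gamma(f)+|p_1|\Gamma\le2R.
$$

It follows that $\gamma(w)\le\sqrt5R\le81/b(\ell)$. Since $\gamma(u)=34/a(\ell)$ and $34^2+81^2\le93^2$, the triangle and Cauchy–Schwarz inequalities complete the proof. ∎

### 3.3 Combining the two sides

The next lemma identifies the worst relative position of two such ellipsoids.

**Lemma 3.** *Let $\Sigma=\operatorname{Diag}(\sigma_1,\dots,\sigma_k)$ with $k\ge3$. The minimum of $\|D_1(\ell_1,u_1)\,\Sigma\,D_2(\ell_2,u_2)\|$ over unit vectors $u_1,u_2$ equals the maximum in (2) with $\bar\sigma$ replaced by $\sigma_3$.*

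*Proof.* See Appendix A.2. ∎

When few variables are retained, we can also collect several canonical correlations at once.

**Lemma 4.** *Suppose $\rho_1\le\rho_2$, and let $F\subseteq H_2$ have codimension $c\in\{0,1\}$. In polynomial time, one can find a unit $f\in H_1$ with at most $s_1$ nonzero coefficients and*

$$
|\Pi_Ff|\ge t_c:=\Big(\frac{\rho_1}{40\kappa_1}\sum_{j=1+c}^{L+1+c}\sigma_j^2\Big)^{1/2}.
$$

*Proof.* See Appendix A.3. ∎

Our algorithm lists polynomially many pairs of supports, solves ordinary CCA on each, and returns the best. We call its value $\bar v$.

*Proof of Theorem 1(i).* Assume $\rho_1\le\rho_2$.

*Case 1: $\rho_1\ge1/2$.* Let $E_i\subseteq H_i$ be spanned by the first three canonical variates. In these coordinates, both spaces are $\mathbb R^3$, and the inner product of $p\in E_1$ with $q\in E_2$ is $p^\top\Sigma q$. We list $\mathcal F(E_1)\times\mathcal F(E_2)$. By bilinearity,

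$$
p^\top\Sigma q\le\bar v\,\gamma_1(p)\,\gamma_2(q).\tag{4}
$$

Proposition 1 gives $93^2\,\bar v\ge\|D_1\Sigma D_2\|$. Since $L=1$, Lemma 3 shows that the right side is at least $G$.

*Case 2: $\rho_1<1/2$.* Apply Lemma 4 to $H_2$ to obtain $f$, and set $g:=\Pi_{H_2}f$. Apply it to $H_2\cap g^\perp$ to obtain $f'$, and set $g':=\Pi_{H_2}f'$. If $|g'|>2|g|$, replace $(f,g)$ by $(f',g')$ and repeat the second step. As $t_0\le|g|\le\sigma_1$, there are $O(\log(\kappa_1/\rho_1))$ rounds.

At termination, the singular values $\nu_1\ge\nu_2$ of the matrix $[g,g']$ satisfy $t_0\le\nu_1\le\sqrt5|g|$ and $\nu_1\nu_2\ge|g|t_1$. Thus $\nu_2\ge t_1/\sqrt5$.

Let $E\subseteq H_2$ be a plane containing $g$ and $g'$. We pair the supports of $f$ and $f'$ with all members of $\mathcal F(E)$. For $h\in E$, both $|\langle g,h\rangle|$ and $|\langle g',h\rangle|$ are at most $\bar v\gamma_2(h)$. Proposition 1 therefore provides $\ell_2$ with

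$$
93\sqrt2\,\bar v\ge\left\|[g,g']^\top D_2\right\|\ge\max\{a_2\nu_1,b_2\nu_2\}\gtrsim\sqrt{\frac{\rho_1}{\kappa_1}}\,\max\left\{a_2\sigma_1,\ b_2\sqrt{\sigma_2^2+\bar\sigma^2}\right\}.
$$

Take this $\ell_2$ and $\ell_1=1$ in (2). Since $a_1(1)\le b_1(1)\le e\sqrt{8\rho_1/\kappa_1}$, the last expression is $\gtrsim G$. ∎

*Proof of Theorem 2(i).* We use the algorithm of Case 1. The first bound follows from Lemma 1 and (4) with $p=q=e_1$.

For the second, choose planes $F_i,F'_j\subseteq\mathbb R^3$ on which the $i$-th coefficient of side 1 and the $j$-th coefficient of side 2 vanish, respectively. Choose unit vectors $p_{ij}\in F_i\cap F'_j$. Apply Lemma 2(i) to side 1 in each $F'_j$, and to side 2 in each $F_i$. This gives

$$
\frac1{r_1r_2}\sum_{i,j}\left(\frac{\tau_1(p_{ij})^{1/3}}{\mu_1}+\frac{\tau_2(p_{ij})^{1/3}}{\mu_2}\right)\le2(16\pi^2)^{1/3}.
$$

Hence a single $p=p_{ij}$ satisfies both $\tau_1(p)\le128\pi^2\mu_1^3$ and $\tau_2(p)\le128\pi^2\mu_2^3$. Since $p^\top\Sigma p\ge\sigma_3$, Lemma 1 and (4) give the bound. ∎

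## 4 Worst-case instances of SCCA

This section proves Part (ii) of both theorems. We place the canonical variates in directions of low variance, which sparse loadings cannot isolate.

For matrices $W_i\in\mathbb R^{r_i\times k}$ with orthonormal columns, let

$$
B=I-(1-\kappa_1^{-1})W_1W_1^\top,\quad C=I-(1-\kappa_2^{-1})W_2W_2^\top,\quad A=\frac{W_1\Sigma W_2^\top}{\sqrt{\kappa_1\kappa_2}}.\tag{5}
$$

Then $B^{-1/2}AC^{-1/2}=W_1\Sigma W_2^\top$. So (5) defines a covariance matrix with canonical correlations $(\sigma_j)$ and condition numbers at most $\kappa_i$.

For feasible $(x,y)$, put $p:=\kappa_1^{-1/2}W_1^\top x$ and $q:=\kappa_2^{-1/2}W_2^\top y$. The objective equals $p^\top\Sigma q$. Omitting subscripts, write $x=\sqrt\kappa\,Wp+x_\perp$, so that $x^\top Bx=|p|^2+|x_\perp|^2$. Wherever $x$ vanishes, $x_\perp$ agrees with $-\sqrt\kappa\,Wp$. Hence

$$
|p|^2+\kappa\,T(p)\le1,\tag{6}
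$$

where $T(p)$ is the sum of the $\mu r$ smallest squared entries of $Wp$. The same holds for $q$.

The next lemma is a converse to Lemma 2(ii) that holds in every dimension.

**Lemma 5.** *Let $\mu\le1/2$ be rational, $\ell\in[1,1/\mu]$, and $u\in\mathbb R^k$ a unit vector. Set $Q(p):=\max\{|u^\top p|,\ e^{-\ell}|\Pi_{u^\perp}p|\}$. For some $r$ with $\mu r$ integral, there is $W\in\mathbb R^{r\times k}$ with orthonormal columns such that $T(p)\ge\mu^3\ell^2Q(p)^2/100$ for all $p$.*

*Proof.* See Appendix A.4. ∎

*Proof of Theorem 1(ii).* See Appendix A.5. ∎

*Proof of Theorem 2(ii).* Take $\Sigma=I$ in (5). For the second instance, use Lemma 5 with $\ell=1$ on both sides. Then $Q(p)^2\ge|p|^2/9$, so (6) bounds $|p|^2$ and $|q|^2$ by $(1+\kappa\mu^3/900)^{-1}$.

For the first instance, let $k=2$. Half the rows of $W_1$ equal $\sqrt{2/r}\,e_1^\top$, and the others equal $\sqrt{2/r}\,e_2^\top$. The rows of $W_2$ are these rows rotated by $\pi/4$. Then $T_1(p)=2\mu|p|^2\sin^2\phi$, where $\phi$ is the angle from $p$ to the nearest axis. The same formula holds for $q$, with the diagonals in place of the axes.

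If either angle is at least $\pi/12$, then (6) gives $p^\top q\le(1+\kappa\mu/8)^{-1/2}$. Otherwise the lines through $p$ and $q$ meet at an angle of at least $\pi/12$, and $p^\top q\le\cos(\pi/12)<0.97$. ∎

## 5 Inapproximability of low-rank SCCA

Our algorithm ignores all variables outside the bases, and it certifies no upper bound better than $\sigma_1$. This section shows that, in the worst case, neither choice can be improved efficiently.

We reduce from the NP-complete problem Exact Cover by 3-Sets (X3C) [10]. Given triples in a set of $3N$ elements, it asks whether $N$ of them cover the set.

**Theorem 3.** *Suppose we are given a rational SCCA instance with positive definite $B,C$ and optimal value $v_0$, a rational $\epsilon\in(0,1)$, and an X3C instance with $N\le\min\{s_1,s_2\}$. In polynomial time, we can append to each side rational linear combinations of its variables so that, with $s_1,s_2$ unchanged:*

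*(i) if an exact cover exists, then $v^*\ge\sigma_1-\epsilon$; and*

*(ii) otherwise, $v^*\le v_0+\epsilon$.*

*Proof.* See Appendix A.6. ∎

Appending such variables preserves the ranks and the canonical correlations, and the old variables remain bases.

### 5.1 Case I: Bases with bounded condition numbers

Theorem 1(i) guarantees an approximation ratio $\gtrsim G/\sigma_1$. The next result shows that this is optimal up to an absolute constant unless P = NP.

**Corollary 1.** *There is an absolute constant $K$ with the following property. Fix $\epsilon>0$ and parameters as in Theorem 1(ii). Consider instances with ratios $\rho_i$, with given bases of condition numbers at most $\kappa_i+\epsilon$, and with canonical correlations within $\epsilon$ of those of the instance in Theorem 1(ii). On this class, it is NP-hard to distinguish $v^*\ge\sigma_1-\epsilon$ from $v^*\le KG+\epsilon$.*

*Proof.* The *$N$-fold replication* of an instance replaces each of $B-I$, $C-I$, and $A$ by its Kronecker product with $\frac1N\mathbf 1\mathbf 1^\top$. By Appendix A.5, the conclusions of Theorem 1(ii) hold for every replication of its instance.

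Fix a rational positive definite approximation of the covariance matrix of that instance. Replication preserves the spectral norm of the error. A sufficiently close approximation therefore changes the optimal value, the condition numbers, and the canonical correlations by at most $\epsilon/2$, uniformly in $N$. Now apply Theorem 3, with accuracy at most $\epsilon/2$, to its $N$-fold replication. ∎

### 5.2 Case II: Arbitrary condition numbers

Suppose $s_i=r_i-d_i$. Any $s_i$ independent variables span a subspace of codimension $d_i$ in $H_i$. By interlacing, any such pair of supports attains at least $\sigma_{d_1+d_2+1}$. This trivial rule is exactly optimal.

**Corollary 2.** *Fix $d_1,d_2\ge1$, $\epsilon>0$, and rational $1\ge\sigma_1\ge\dots\ge\sigma_k\ge0$. On instances with exactly these canonical correlations and $s_i=r_i-d_i$, it is NP-hard to distinguish $v^*\ge\sigma_1-\epsilon$ from $v^*\le\sigma_{d_1+d_2+1}+\epsilon$.*

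*Proof.* See Appendix A.7. ∎

The hard instances in both corollaries have singular $B$ and $C$, and entries with polynomially many bits. We make no hardness claim for positive definite inputs.

## Appendix A: Proofs

### A.1 Proof of Lemma 2

Let $u,w$ be an orthonormal basis of $F$, and let $f(\phi):=u\cos\phi+w\sin\phi$. Choose $\phi_i\in[0,\pi)$ with $c_i(f(\phi_i))=0$. In Part (i), choose them so that $f(\phi_i)=\pm f_i$. Then

$$
c_i(f(\phi))^2=m_i\sin^2(\phi-\phi_i),\qquad m_i:=c_i(u)^2+c_i(w)^2,\qquad\sum_im_i\le2.
$$

Relabel so that $\phi_1\le\dots\le\phi_r$, and extend by $\phi_{i+r}=\phi_i+\pi$ and $m_{i+r}=m_i$. Define the window $I_i:=[\phi_i,\phi_{i+2d-1}]$, of length $|I_i|$, and its weight $M_i:=m_i+\dots+m_{i+2d-1}$. The $2d$ indices of a window are distinct modulo $r$, so

$$
\tau(f(\phi))\le M_i|I_i|^2\quad\text{for all }\phi\in I_i.\tag{7}
$$

Let $\psi$ be positive, continuous, and $\pi$-periodic. Put $\lambda_i:=\int_{I_i}d\phi/\psi$ and $\Lambda:=\int_0^\pi d\phi/\psi$. The average of the $M_i$ is at most $4\mu$, and the average of the $\lambda_i$ is $(2d-1)\Lambda/r\le2\mu\Lambda$. Hölder's inequality gives

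$$
\frac1r\sum_i(M_i\lambda_i^2)^{1/3}\le(4\mu)^{1/3}(2\mu\Lambda)^{2/3}=(16\Lambda^2)^{1/3}\mu.\tag{8}
$$

**Part (i).** Take $\psi=1$ in (8) and $\phi=\phi_i$ in (7).

**Part (ii).** Take $\psi(\phi)=|\cos\phi|+e^{-\ell}$. Since $\sin x\ge2x/\pi$ on $[0,\pi/2]$, we have $\Lambda\le\pi\log(1+e^\ell)\le17\ell/4$. By (8), some $i$ has $M_i\lambda_i^2\le16\Lambda^2\mu^3$. Let $\phi$ maximize $\psi$ on $I_i$. Then $|I_i|\le\lambda_i\psi(\phi)$, and (7) gives $\sqrt{\tau(f(\phi))}\le4\Lambda\mu^{3/2}\psi(\phi)$. ∎

### A.2 Proof of Lemma 3

After dividing by $b_1b_2$, we may assume $b_1=b_2=1$ and $a_i\le1$. The claimed minimum is then

$$
V:=\max\{a_1a_2\sigma_1,\ a_1\sigma_2,\ a_2\sigma_2,\ \sqrt{a_1a_2\sigma_1\sigma_2},\ \sigma_3\}.
$$

**Lower bound.** Let $\nu_j$ be the singular values of $D_1\Sigma$. The singular values of $D_1^{-1}$ are $1/a_1,1,\dots,1$. Hence $\nu_j\ge a_1\sigma_j$ and, by passing to second exterior powers, $\nu_1\nu_2\ge a_1\sigma_1\sigma_2$. Also $\nu_j\ge\sigma_{j+1}$, because $D_1\Sigma-\Sigma$ has rank at most one. The same reasoning applied to $D_2$ gives

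$$
\|D_1\Sigma D_2\|\ge\max\{a_2\nu_1,\ \nu_2,\ \sqrt{a_2\nu_1\nu_2}\}\ge V.
$$

**Upper bound.** Rotate $u_1$ from $e_1$ to $e_2$ in their plane. The matrix $D_1\Sigma$ is the direct sum of a $2\times2$ block and $\operatorname{Diag}(\sigma_3,\dots,\sigma_k)$. The singular values $\nu\ge\nu'$ of the block have product $a_1\sigma_1\sigma_2$, and $\nu$ moves continuously from $\max\{a_1\sigma_1,\sigma_2\}$ to $\sigma_1$.

We can therefore arrange $\nu=\min\{\sigma_1,V/a_2\}$, which gives $\nu'=\max\{a_1\sigma_2,\ a_1a_2\sigma_1\sigma_2/V\}\le V$. Let $u_2$ be a leading right singular vector of the block. Then $\|D_1\Sigma D_2\|=\max\{a_2\nu,\nu',\sigma_3\}\le V$. ∎

### A.3 Proof of Lemma 4

Consider the matrix with columns $\Pi_F\xi_i$, $i\in[r_1]$. Since $B\succeq I$, interlacing shows that its $j$-th singular value is at least $\sigma_{j+c}$. Let $z_i$ be the projection of $\xi_i$ onto the span of its first $\min\{L+1,\dim F\}$ left singular vectors in $F$. Then

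$$
Z:=\sum_i|z_i|^2\ge\sum_{j=1+c}^{L+1+c}\sigma_j^2.
$$

Among the directions of the nonzero $z_i$, greedily choose a maximal set of centers at pairwise distances greater than $1$. Comparing volumes of balls shows that there are at most $3^{L+1}\le9/\rho_1$ centers. Assign each nonzero $z_i$ to a center $w$ within distance $1$ of its direction, so that $\langle z_i,w\rangle\ge|z_i|/2$.

Cut each class into as few groups of size at most $s_1$ as possible. There are at most $10/\rho_1$ groups in total. Hence some group $S$, with center $w$, satisfies

$$
Y:=\sum_{i\in S}\langle z_i,w\rangle^2\ge\rho_1Z/40.
$$

If $Z=0$, any unit sparse vector works. Otherwise $f:=\sum_{i\in S}\langle z_i,w\rangle\xi_i$ satisfies $\langle f,w\rangle=Y$ and $|f|\le\sqrt{\kappa_1Y}$. Since $w\in F$, normalizing $f$ proves the lemma. ∎

### A.4 Proof of Lemma 5

By rotation, we may assume $u=e_1$, and we write $p=(p_1,p')$. Let $U$ be uniform on $[0,\ell]$, and let $Z$ be an independent standard Gaussian vector in $\mathbb R^{k-1}$. Set $\theta:=\theta_0e^{-U}$, where $\theta_0\ge1$ is chosen so that $\mathbb E\theta^2=1$. The random vector $w:=(1,\theta Z)$ satisfies $\mathbb E\,ww^\top=I$.

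Fix $p\ne0$, and let $Q=Q(p)$ and $t:=\mu\ell Q/6\le Q/6$. We claim that $\mathbb P(|w^\top p|\le t)\le\mu/2$.

- If $Q=|p_1|$, condition on $Z$. The event confines $U$ to an interval of length $\log\frac{Q+t}{Q-t}\le3t/Q$. Its probability is thus at most $3t/(\ell Q)=\mu/2$.
- If $Q=e^{-\ell}|p'|$, condition on $\theta$. The Gaussian density bounds the probability by $t/(\theta|p'|)$. Since $\mathbb E\,\theta^{-1}\le e^\ell/\ell$, the unconditional probability is at most $\mu/6$.

It follows that every random variable $\chi\in[0,1]$ with $\mathbb E\chi=\mu$ satisfies

$$
\mathbb E\left[\chi\,(w^\top p)^2\right]\ge\mu t^2/2=\mu^3\ell^2Q^2/72.\tag{9}
$$

It remains to discretize. Draw $r$ independent copies of $w$, and multiply them by the inverse square root of their empirical second-moment matrix. By the strong law of large numbers, the resulting empirical law almost surely converges to the law of $w$, both weakly and in second moment. It therefore converges in quadratic Wasserstein distance [21, Theorem 6.9].

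Under a coupling with $\mathbb E|w-\tilde w|^2\le\eta^2$, the square root of the left side of (9) changes by at most $\eta|p|$. Also, $Q(p)\ge e^{-\ell}|p|/\sqrt2$. So for large $r$, the empirical law satisfies (9) for all $p$ and $\chi$, with $100$ in place of $72$. We take its $r$ points, divided by $\sqrt r$, as the rows of $W$. ∎

### A.5 Proof of Theorem 1(ii)

Assume $\rho_1\le\rho_2$, pad with zeros so that $k\ge L+3$, and let $\ell_1,\ell_2$ attain (2). We use two designs for a side of (5).

**Design for $\rho>1/12$.** For any prescribed $\ell$ and $u$, we can ensure that every feasible loading satisfies

$$
|D(\ell,u)^{-1}p|\lesssim1.\tag{10}
$$

If $\rho\ge1/2$, use Lemma 5. From (6) and $Q(p)\le|p|$ we obtain $Q(p)^2\le200\,a(\ell)^2$. Together with $|p|\le1$, this gives $|u^\top p|^2\le200\,a^2$ and $|\Pi_{u^\perp}p|^2\le200\,b^2$.

If $1/12<\rho<1/2$, use Lemma 5 with parameters $\mu=1/2$ and $\ell=1$, taking $r$ so that $\rho r$ is also integral. Feasible loadings have at least $r/2$ zeros, so $|p|\lesssim\kappa^{-1/2}\lesssim a$ by (1).

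**Design for $\rho\le1/12$.** Index the variables by $\{\pm1\}^k\times[N]$, where $N$ makes $\rho r$ integral. Give this set the uniform probability measure, and let $\|\cdot\|_\alpha$ be the corresponding $L^\alpha$ norm. Write $\omega_1,\dots,\omega_k$ for the coordinate signs, and take $\omega_j/\sqrt r$ as the columns of $W$.

Let $\alpha\ge2$ have conjugate exponent $\alpha'$. If $\|x\|_0\le\rho r$, Hölder's inequality gives

$$
\sqrt r\,\|x\|_{\alpha'}\le\rho^{1/2-1/\alpha}|x|,\qquad x^\top Wh\le\rho^{1/2-1/\alpha}|x|\,\Big\|\sum_jh_j\omega_j\Big\|_\alpha.\tag{11}
$$

Take $\alpha=4$ and use $\mathbb E(\sum_jh_j\omega_j)^4\le3|h|^4$. We get $|W^\top x|^2\le\sqrt{3\rho}\,|x|^2\le|x|^2/2$, so every feasible loading has $|x|^2\le2$.

From now on, $\alpha:=L+3$. Then $\rho_i^{-1/\alpha}\le3$ on both sides.

**Case 1: $\rho_1>1/12$.** Use the first design on both sides, with the optimal axes from Lemma 3. By (10), $v^*\lesssim\|D_1\Sigma D_2\|\le G$.

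**Case 2: $\rho_1\le1/12<\rho_2$.** Use the second design on side 1, and the first design with $u=e_1$ on side 2. The objective is $\kappa_1^{-1/2}x^\top W_1h$, where $h=\Sigma D_2\tilde q$ and $|\tilde q|\lesssim1$.

Khintchine's inequality states that $\|\sum_jh_j\omega_j\|_\alpha\le\sqrt{\alpha-1}\,|h|$ [4]. We apply it to the indices beyond $L+2$, and use $\sqrt L\,\sigma_{L+3}\le\bar\sigma$:

$$
\Big\|\sum_jh_j\omega_j\Big\|_\alpha\le\sum_{j\le L+2}|h_j|+\sqrt{L+2}\;b_2\sigma_{L+3}|\tilde q|\lesssim a_2\sigma_1+b_2\sigma_2+b_2\bar\sigma.
$$

By (11) and (1), $v^*\lesssim a_1(a_2\sigma_1+b_2\sigma_2+b_2\bar\sigma)\lesssim G$.

**Case 3: $\rho_2\le1/12$.** Use the second design on both sides, with a common index set. We keep $B$ and $C$ from (5). To $A$ we add further canonical pairs, which cancel the original ones on sparse loadings.

Let $S:=(\sigma_1^2+\dots+\sigma_{L+2}^2)^{1/2}$ and $\omega_J:=\prod_{j\in J}\omega_j$. Define an operator $R$ by

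$$
R\,\omega_J:=\Big(\prod_{j\in J}\frac{\mathrm i\sigma_j}{S}\Big)\omega_J\qquad(J\subseteq[k]),
$$

with $R=0$ on the orthogonal complement of these functions. Set $A:=S(\kappa_1\kappa_2)^{-1/2}\operatorname{Im}R$.

The functions $\omega_J$ are eigenvectors of $A$, $B$, and $C$. Singletons give the canonical correlations $\sigma_j$. Each odd $J$ with at least three elements gives $S(\kappa_1\kappa_2)^{-1/2}\prod_{j\in J}(\sigma_j/S)\le\sigma_3$, and all others give zero. So we have a valid covariance matrix whose canonical correlations are as claimed.

We next show that $\|Ry\|_\alpha\le\sqrt e\,\|y\|_{\alpha'}$. Let $R_t$ be the one-bit operator $c_0+c_1\omega\mapsto c_0+\mathrm itc_1\omega$. We use two results of Beckner [3, Lemmas 1 and 2] on complex-valued functions:

- $R_t$ is a contraction from $L^{\alpha'}$ to $L^\alpha$ for $t=(\alpha-1)^{-1/2}$.
- The $L^{\alpha'}\to L^\alpha$ norm of a tensor product is at most the product of the norms.

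The first result extends to smaller $t\ge0$, by composing with an averaging operator $c_0+c_1\omega\mapsto c_0+\lambda c_1\omega$, $0\le\lambda\le1$.

The operator $R$ averages over $[N]$ and then applies $\bigotimes_jR_{\sigma_j/S}$. For $j>L+2$, we have $\sigma_j/S\le(\alpha-1)^{-1/2}$, so the $j$-th factor is a contraction. For $j\le L+2$, its kernel has modulus $\sqrt{1+\sigma_j^2/S^2}$, so its norm is at most $\exp(\sigma_j^2/(2S^2))$. These bounds multiply to $\sqrt e$.

Using (11), $|x||y|\le2$, and (1), we conclude that

$$
x^\top Ay\le\frac{S\sqrt e}{\sqrt{\kappa_1\kappa_2}}\;r\,\|x\|_{\alpha'}\|y\|_{\alpha'}\le18\sqrt e\;S\sqrt{\frac{\rho_1\rho_2}{\kappa_1\kappa_2}}\lesssim G.
$$

**Replication.** Replicating the first design leaves the function $T$ unchanged. Replicating the second, including Case 3, only multiplies $N$. Hence all conclusions hold for every replication. ∎

### A.6 Proof of Theorem 3

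By approximating a leading canonical pair, we compute in polynomial time integer loadings $t,t'$ whose correlation is at least $\sigma_1-\epsilon$. We describe side 1, writing $r=r_1$ and $s=s_1$. Side 2 is treated identically with $t'$.

**Construction.** Add $s-N$ disjoint triples on new elements, so that the ground set is $\{0,\dots,3s-1\}$. Let $g^1,g^2,\dots$ be the incidence vectors of the triples. An exact cover exists if and only if $\mathbf 1$ lies in the span of at most $s$ of them.

For an integer $M$ chosen below, define

$$
h(g):=(g_l-g_0)_{l\in[3s-1]},\qquad V_{jl}:=M^{3rs^2+jl}\quad(j\in[r],\ l\in[3s-1]),
$$

and let $\Phi(g):=g_0t+Vh(g)$. We append the variables whose coefficient vectors are the $\Phi(g^i)$.

**Part (i).** The map $\Phi$ is linear and $\Phi(\mathbf 1)=t$. An exact cover therefore expresses $t$ as a sum of $s_1$ new variables, and likewise $t'$ as a sum of $s_2$.

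**Part (ii).** Consider a support consisting of old variables $J_0$ and new variables $I$, with $p:=|I|$ and $|J_0|+p\le s$. Dropping redundant variables, we may assume that the $g^i$, $i\in I$, are independent. We show that the span of this support is close to the span of at most $s$ old variables. This is trivial for $p=0$, so let $p\ge1$.

The kernel of $h$ is spanned by $\mathbf 1$, and there is no exact cover. Hence $H:=[h(g^i)]_{i\in I}$ has rank $p$. Choose a row basis $l_1^*<\dots<l_p^*$ of $H$ greedily, starting from the last row. By Gale's theorem [9], every row basis $l_1<\dots<l_p$ satisfies $l_k\le l_k^*$ for all $k$.

For $J=\{j_1<\dots<j_p\}$, let $\Delta_J$ be the minor of $[\Phi(g^i)]_{i\in I}$ on rows $J$, viewed as an integer polynomial in $M$. We claim that

$$
\deg\Delta_J=3rs^2p+\sum_kj_kl_k^*.\tag{12}
$$

By the strict rearrangement inequality, the minor of $V$ on rows $J$ and columns $l_1<\dots<l_p$ has degree $3rs^2p+\sum_kj_kl_k$. The Cauchy–Binet expansion of $\det(V_JH)$ thus has a unique term of highest degree, and that degree is (12). Any term of $\Delta_J$ that involves $t$ has degree at most $(p-1)(3rs^2+3rs)<3rs^2p$. This proves the claim.

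Let $J^*$ consist of the $p$ largest indices outside $J_0$. By (12), $\Delta_{J^*}$ has strictly larger degree than every other $\Delta_J$ with $J\cap J_0=\emptyset$. The absolute values of the coefficients of each minor sum to at most $K_0:=s!\,(\|t\|_\infty+3s)^s$. So for $M\ge2K_0$, we have $\Delta_{J^*}\ne0$ and $|\Delta_J/\Delta_{J^*}|\le2K_0/M$ for those $J$.

Let $x\in\mathbb R^r$ be the coefficient vector of any element in the span of our support. Cramer's rule gives

$$
|x_j|\le\frac{2K_0}M\sum_{i\in J^*}|x_i|\qquad\text{for }j\notin J_0\cup J^*.
$$

Setting these entries to zero yields an $s$-sparse vector $\tilde x$ with $|x-\tilde x|\le2K_0r|x|/M$.

Choose $M\ge10K_0r\kappa/\epsilon$ with polynomially many bits, where $\kappa$ bounds the condition number of $B$. If $x^\top Bx\le1$, then $|B^{1/2}(x-\tilde x)|\le\delta:=\epsilon/5$. The same holds for $y$ and $\tilde y$. Since correlations are at most $1$,

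$$
x^\top Ay\le\tilde x^\top A\tilde y+2\delta+\delta^2\le(1+\delta)^2v_0+2\delta+\delta^2\le v_0+\epsilon.\qquad∎
$$

### A.7 Proof of Corollary 2

Given an X3C instance, let $r:=N+k+d_1+d_2$, and pad $\Sigma$ to size $r$. Let $V_i$ be the $r\times d_i$ Vandermonde matrix with entries $j^{\,l-1}$. Its $d_i\times d_i$ submatrices are nonsingular integer matrices of fixed size, so their inverses have norms polynomial in $r$. Choose an integer $M$ that is at least $4/\epsilon$ times all these norms.

Form $\Gamma_1$ from the identity by replacing its first $d_1$ columns with $MV_1$. Form $\Gamma_2$ from the identity by replacing columns $d_1+1,\dots,d_1+d_2$ with $MV_2$. Both matrices are invertible. The rational instance

$$
B=\Gamma_1^{-\top}\Gamma_1^{-1},\qquad C=\Gamma_2^{-\top}\Gamma_2^{-1},\qquad A=\Gamma_1^{-\top}\Sigma\,\Gamma_2^{-1}
$$

has canonical correlations $(\sigma_j)$.

For feasible $(x,y)$, the vectors $p=\Gamma_1^{-1}x$ and $q=\Gamma_2^{-1}y$ have length at most $1$. The vector $x=\Gamma_1p$ vanishes on some set $J$ of $d_1$ rows, so $M|(V_1)_J\,p_{[d_1]}|\le1$. Hence $|p_{[d_1]}|\le\epsilon/4$. Likewise, the part of $q$ in coordinates $d_1+1,\dots,d_1+d_2$ has length at most $\epsilon/4$. Therefore

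$$
x^\top Ay=p^\top\Sigma q\le\sigma_{d_1+d_2+1}+\epsilon/2.
$$

Applying Theorem 3 with accuracy at most $\epsilon/2$ completes the proof. ∎
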